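# Relative-error testing of sparse Boolean halfspaces: a subpolynomial tester and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A relative-error tester receives random satisfying assignments of an unknown Boolean function $f$, may query $f$, and measures distance as a fraction of $|f^{-1}(1)|$. Sublinear testers for halfspaces in this model were recently obtained over Gaussian space [CDH+26b]. Over $\{0,1\}^n$, the published bounds on the number of oracle calls are $\tilde\Omega(\log n)$ and $\mathrm{poly}(n)$.

We show that for sparse functions over $\{0,1\}^n$ the answer is neither polylogarithmic nor polynomial. Given a bound $N\ge n$ on the number of satisfying assignments, halfspaces can be tested with $\mathrm{poly}(1/\varepsilon)\cdot 2^{O(\sqrt{\log n\,\log\log N})}$ oracle calls. For fixed $\varepsilon$ this is $n^{o(1)}$ whenever $N\le 2^{n^{o(1)}}$. Conversely, for every $\delta>0$ there is a constant $\varepsilon>0$ for which every adaptive tester needs $2^{(\log n)^{1/2-\delta}}$ calls, even when $N=2^{(\log n)^{3/2}}$. The exponent $1/2$ is therefore best possible for quasi-polynomial $N$.

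## 1 Introduction

The usual notion of distance in Boolean property testing cannot distinguish a function with few satisfying assignments from the constant 0. The *relative-error* model of [CDH+25] was designed for such functions. It uses the distance
$$
\mathsf{rel\text{-}dist}(f,g):=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{|f^{-1}(1)|},
$$
and it gives the tester two oracles: $\mathrm{MQ}(f)$ evaluates $f$, and $\mathrm{SAMP}(f)$ returns a uniform element of $f^{-1}(1)$. An $\varepsilon$-tester for a class must accept its members, and reject functions at relative distance at least $\varepsilon$ from all its members, each with probability at least $2/3$.

Several basic classes have very efficient testers in this model. Monotonicity takes $O(\log N/\varepsilon)$ calls, where $N=|f^{-1}(1)|$ [CDH+25]. Juntas and DNF formulas take a number of calls independent of $n$ [CPPS25, CPPS26].

**Relative-error testability of halfspaces.** In the standard model, halfspaces can be tested with $\mathrm{poly}(1/\varepsilon)$ queries [MORS10]. With relative error, $\tilde\Omega(\log n)$ calls are necessary [CDH+26a], and $\mathrm{poly}(n/\varepsilon)$ suffice by the learning algorithm of [DDS15].

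Chen, De, Huang, Nadimpalli, Servedio and Yang [CDH+26b] asked whether sublinearly many calls are enough. As a step towards the Boolean cube, they gave testers over Gaussian space. These use $\mathrm{poly}(\log(1/p),1/\varepsilon)$ calls when the volume $p$ of $f$ is known, with an additional factor of $\sqrt n$ when only a lower bound $p$ is known. A sparse Boolean function has $\log(1/p)$ close to $n$, so even exact Boolean analogues of these bounds would leave the sparse case open.

### 1.1 Our contributions: The complexity of testing sparse halfspaces

Our first result is a tester whose complexity is subpolynomial for fixed $\varepsilon$ and all $N\le 2^{n^{o(1)}}$.

**Theorem 1 (Testing sparse halfspaces).** *There is an algorithm that is given $\varepsilon\in(0,1)$, a number $N$ with $n\le N\le 2^n$, and access to $\mathrm{SAMP}(f)$ and $\mathrm{MQ}(f)$ for $f:\{0,1\}^n\to\{0,1\}$. It makes*
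$$
\mathrm{poly}(1/\varepsilon)\cdot 2^{O\left(\sqrt{\log n\,\log\log N}\right)}
$$
*oracle calls. With probability at least $2/3$, it accepts if $f$ is a halfspace with at most $N$ satisfying assignments, and it rejects if $f$ has relative distance at least $\varepsilon$ from every halfspace.*

Learning is much more expensive in this regime. Any set of unit vectors together with the origin is a halfspace, so learning takes $\tilde\Omega(n)$ calls already for $N=n+1$. Distribution-free testing also needs polynomially many queries on inputs of Hamming weight two [CFP24] (see [Fei26]).

Our second result shows that the unusual form of the bound is inherent.

**Theorem 2 (Lower bound).** *For every $\delta\in(0,1/2)$ there is an $\varepsilon=\Omega(\delta)$ such that, for all sufficiently large $n$, every relative-error $\varepsilon$-tester for halfspaces over $\{0,1\}^n$ makes at least*
$$
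2^{(\log n)^{1/2-\delta}}
$$
*oracle calls. This holds for adaptive testers with two-sided error, even under the promise that $|f^{-1}(1)|\le 2^{(\log n)^{3/2}}$.*

Theorem 2 applies in particular to the unrestricted problem. It rules out testers making $\mathrm{poly}(\log n,\log N,1/\varepsilon)$ calls. For
$$
2^{(\log n)^{3/2}}\le N\le 2^{2^{(\log n)^{o(1)}}}
$$
and small constant $\varepsilon$, the two theorems place the complexity between $2^{(\log n)^{1/2-O(\varepsilon)}}$ and $2^{(\log n)^{1/2+o(1)}}$.

**Remark 3.** Theorem 1 bounds oracle calls, not running time. We do not obtain a subpolynomial tester when $N=2^{n^{\Omega(1)}}$.

## 2 Technical overview

Both theorems come from the same difficulty. Samples show the tester coordinates of various weights, but they need not show how many coordinates there are of each weight. Relative distance depends on these numbers.

### 2.1 Our algorithm for sparse halfspaces: Overview of Theorem 1

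In the spirit of testing by implicit learning [DLM+07], we sort the coordinates into a few *cells*. We then check that exchanging two coordinates of one cell rarely changes $f$. If so, $f$ is nearly a function of its input's *profile*, which records the number of ones in each cell.

To measure the error of a hypothesis on profiles we need the cell sizes, which cannot be estimated within our budget $\mathrm{poly}(Q)$. However, the ratio of two sizes can be estimated whenever exchanges between the two cells succeed with probability at least $1/Q$ in both directions. For a halfspace this leaves only $O(1+\log n/\log Q)$ unknowns, and we try all their values. Balancing this enumeration against $Q$ gives the square root in the exponent.

Finally, we fit a halfspace on profiles by centerpoint elimination, a method of Maass and Turán [MT94]. This method needs exactly consistent labels, whereas $f$ is only approximately a function of the profile. A quantile average of the weights in each cell (Lemma 9) provides the exact consistency.

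### 2.2 Our lower bound: Overview of Theorem 2

We use a knapsack with about $k$ types of coordinates. As in [CDH+26a], almost all solutions lie on the outermost layer. As in [GS09], the relevant coordinates are hidden among many irrelevant ones.

On the outermost layer, each *filler* type occurs only together with its own *stopper* type. We enlarge a secret random set of filler types and shrink their stopper types, leaving the samples essentially unchanged. Interior solutions that use many enlarged fillers now become abundant, and we delete them. Finding a deleted point takes exponentially many queries in roughly $k$.

The main task is to make the result far from every halfspace. We use a chain of constraints that forces weight gaps to grow geometrically, as in classical constructions of halfspaces requiring large weights (see [Hås94]). The chain makes any halfspace that fits the outermost layer contain many non-solutions.

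Consecutive layers must differ in size by a factor of about $2^k$, so $\log n$ is about $k$ times the largest knapsack weight. To reach the exponent $1/2$, this weight must be close to $k$. We achieve this by encoding the constraints in residues, following the viewpoint of Gomory's group relaxation [Gom69], with all links of the chain sharing the same small moduli.

## 3 Preliminaries for relative-error testing over $\{0,1\}^n$

We identify points of $\{0,1\}^n$ with subsets of $[n]$, and a function $f$ with the family $A=f^{-1}(1)$, which we assume is nonempty. A halfspace is a family $\{x:w(x)\le\theta\}$, where $w(x)=\sum_{i\in x}w_i$. A coordinate can be forbidden by giving it a sufficiently large weight. Logarithms are base 2, and $n$ is assumed large. For a nonnegative vector $a$ we write $|a|$ for the sum of its entries.

Besides Hoeffding's inequality, we use two standard facts.

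- **Counting halfspaces** (the Sauer–Shelah lemma). Halfspaces cut out at most $(M+1)^{D+1}$ subsets of any $M$ points in $\mathbb R^D$.
- **Centerpoints** [Rad46]. Every nonempty finite $V\subset\mathbb R^{D+1}$ has a point $c$ in its convex hull such that each closed halfspace containing $c$ contains at least $|V|/(D+2)$ points of $V$.

## 4 Testing sparse halfspaces: Proof of Theorem 1

Let $r=\lceil 2\log N\rceil$. We first reduce to the case that
$$
\emptyset\in A\quad\text{and}\quad |x|\le r\ \text{ for all }x\in A. \tag{1}
$$
A halfspace contains the whole subcube spanned by any of its points and a minimizer of $w$. So if it has at most $N$ points, its diameter is at most $r$.

Draw one sample and XOR all inputs with it. Draw $O(1/\varepsilon)$ further samples, and reject if any of these, or any later sample, has size greater than $r$. Answer all queries of size greater than $r$ with 0. This does not affect halfspaces with at most $N$ points.

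Now suppose $A$ is $\varepsilon$-far from halfspaces. If more than an $\varepsilon/4$ fraction of $A$ is oversized, we reject with probability $0.99$. Otherwise the truncated family is $\varepsilon/2$-far, and every sample that does not cause rejection is uniform in it. After halving $\varepsilon$, we may therefore assume (1).

We call $A$ a *yes-instance* if it is a halfspace $\{x:w(x)\le\theta\}$ with at most $N$ points. Set
$$
Q=\left\lceil (r/\varepsilon)\,2^{\sqrt{\log n\,\log r}}\right\rceil,\qquad \gamma=Q^{-4},\qquad \beta=\frac1{10r}.
$$
Since $r\ge2\log n$, we have $r^3\gamma=o(\varepsilon)$ and $n^2e^{-1/\gamma}=o(1)$.

### 4.1 Exchanging coordinates

Let $\mathbf x$ be uniform in $A$ and put $\mu_i=\Pr[i\in\mathbf x]$, so that $\sum_i\mu_i\le r$. We consider only coordinates with $\mu_i>0$. Write $x^{ij}$ for the image of $x$ under the transposition of $i$ and $j$, and let
$$
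p(i,j)=\Pr[\mathbf x^{ij}\in A\mid i\in\mathbf x].
$$

**Fact 4.** *We have $\mu_i\,p(i,j)=\mu_j\,p(j,i)$, and hence $p(i,j)\le\min\{1,\mu_j/\mu_i\}$. For a yes-instance this inequality is an equality, and $w_j\le w_i$ implies $p(i,j)=1$ and $\mu_j\ge\mu_i$.*

*Proof.* The transposition is a bijection between the two families counted by the identity. In a halfspace, replacing an element by one of no greater weight preserves membership. The remaining assertions follow from the identity. ∎

For a set $I$ of coordinates, let $\mu(I)=\sum_{i\in I}\mu_i$, and let $\pi_I$ be the distribution on $I$ proportional to $\mu$. Define
$$
p(I,J)=\mathbf E_{i\sim\pi_I,\,j\sim\pi_J}[p(i,j)].
$$

These quantities can be estimated by sampling. Draw $\mathbf x$ and a uniform $l\in[r]$, and let $i$ be the $l$-th element of $\mathbf x$, if there is one. Then $i\in I$ with probability $\mu(I)/r$. Conditioned on this event, $i\sim\pi_I$ and $\mathbf x$ is uniform among the members of $A$ containing $i$.

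**Lemma 5 (Cores).** *If $p(I,I)\ge1-3\gamma$, then $\pi_I$ is within total variation distance $12\gamma$ of the uniform distribution on some $I^*\subseteq I$.*

*Proof.* Write $\pi=\pi_I$. By Fact 4 and symmetry,
$$
\mathbf E_{i,j\sim\pi}\big[1-\min\{\pi_j/\pi_i,\ \pi_i/\pi_j\}\big]\le6\gamma .
$$
Fix an $i$ for which the expectation over $j$ is at most $6\gamma$. Put $c=\pi_i$ and $I^*=\{j:\pi_j\ge c/2\}$. In each of the cases $\pi_j\ge c$, $\ c/2\le\pi_j<c$ and $\pi_j<c/2$, we have
$$
|\pi_j-c\,\mathbf 1[j\in I^*]|\le2\pi_j\big(1-\min\{\pi_j/c,\ c/\pi_j\}\big).
$$
Thus $\|\pi-c\mathbf 1_{I^*}\|_1\le12\gamma$. Normalizing $c\mathbf 1_{I^*}$ at most doubles this distance. ∎

We fix such an $I^*$, call it the *core* of $I$, and write $n_I=|I^*|$. Cores are used only in the analysis.

**Lemma 6 (Ratios of sizes).** *If $I$ and $J$ have cores, then for some $\eta,\eta'$ of absolute value at most $24\gamma$,*
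$$
\frac{\mu(I)}{n_I}\big(p(I,J)+\eta\big)=\frac{\mu(J)}{n_J}\big(p(J,I)+\eta'\big).
$$

*Proof.* By Fact 4, the sum $T=\sum_{i\in I^*,j\in J^*}\mu_i\,p(i,j)$ is symmetric in $I$ and $J$. By Lemma 5, $T/(\mu(I)n_J)$ is within $24\gamma$ of $p(I,J)$. So both sides can be made equal to $T/(n_In_J)$. ∎

### 4.2 Finding the cells

> **Algorithm 1: Find-Cells**
>
> 1. Draw $\gamma^{-6}$ samples. For each such sample $x$ and each $i\in x$, call $x\setminus\{i\}$ a *context*. Draw $\gamma^{-10}$ more samples. A coordinate occurring in either batch is *named*.
> 2. The *score* of an unnamed $j$ is the number of contexts $y$ with $y\cup\{j\}\in A$. It is computed by queries whenever needed. A *cell* consists of the unnamed coordinates having a given score.
> 3. Estimate each $\mu(I)$ to within $\gamma^8$, and discard the cells with $\hat\mu(I)<\gamma^7$. For the remaining cells, estimate every $p(I,J)$ to within $\gamma$, and discard those with $\hat p(I,I)<1-2\gamma$. The other cells are *kept*.
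> 4. Call two kept cells *linked* if $\hat p(I,J),\hat p(J,I)\ge1/Q$. Choose a maximal set of pairwise unlinked kept cells, called *leaders*. Reject if there are more than $C(1+\log n/\log Q)$ leaders, where $C$ is a large absolute constant.
> 5. Form a list of *guesses*. A guess assigns to each leader $J$ a power $\hat n_J\in[1,n]$ of $1+1/r$. For each other kept cell $I$, it uses a linked leader $J$ to set
> $$\hat n_I=\hat n_J\cdot\frac{\hat\mu(I)\,\hat p(I,J)}{\hat\mu(J)\,\hat p(J,I)}.$$

There are at most $r\gamma^{-6}+1$ cells. So $Q^{O(1)}$ calls make all estimates accurate with probability $1-o(1)$, and we assume that they are. The number of guesses is $r^{O(1+\log n/\log Q)}=Q^{O(1)}$.

**Lemma 7.** *The following hold with probability $1-o(1)$.*

1. *Every kept cell has a core, with $n_I\ge1/\gamma$. Unless the algorithm rejects, some guess has $\hat n_I=(1\pm O(1/r))\,n_I$ for all kept $I$.*
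2. *For a yes-instance, the algorithm does not reject, and the discarded cells have total $\mu$-value at most $6r\gamma$.*

*Proof.* **Item 1.** Kept cells have cores by Lemma 5. Except with probability $ne^{-1/\gamma}$, every unnamed $i$ has $\mu_i\le\gamma^9$. Then $\pi_I(i)\le2\gamma^2$ on each kept cell, which gives $n_I\ge1/\gamma$. For linked cells, Lemma 6 shows that the ratio in Step 5 has relative error $O(\gamma Q)=O(1/r)$. So the guess closest to the true sizes of the leaders' cores is as claimed.

**Item 2.** The score is a nonincreasing function of the weight, so the cells are intervals in the order by weight. Let $I,J$ be leaders, with $I$ the lighter one. Then $p(J,I)=1$, so $p(I,J)\le2/Q$, and Lemma 6 gives
$$
\mu(J)/n_J\le(3/Q)\,\mu(I)/n_I .
$$
All these ratios lie in $[\gamma^7/(2n),\,r]$. Hence there are $O(1+\log n/\log Q)$ leaders.

It remains to bound the discarded cells. We claim that
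$$
\sum_I\mu(I)\big(1-p(I,I)\big)\le2r\gamma^2. \tag{2}
$$
Say that $x$ *separates* $(j,j')$ if, for some $i\in x$,
$$
w(x\setminus\{i\})+w_j\le\theta<w(x\setminus\{i\})+w_{j'}.
$$
Except with probability $n^2e^{-1/\gamma}$, every pair that $\mathbf x$ separates with probability at least $\gamma^5$ is separated by a sample in the first batch. Two unnamed coordinates separated by that batch have different scores. So the lightest and heaviest coordinates of any cell $I$ are separated with probability less than $\gamma^5$.

If $x\in A$, $i\in x\cap I$, $j\in I$ and $x^{ij}\notin A$, then $x$ separates this pair. Each cell therefore contributes at most $r\gamma^5$ to (2).

Call a cell *wide* if $\mu_i$ varies within it by a factor greater than $1+\gamma^2$. The values $\mu_i$ lie in $[1/N,1]$ and are monotone in the weight, so at most $r/\gamma^2$ cells are wide. They contribute at most $r^2\gamma^3\le r\gamma^2$. Every other cell has $p(I,I)\ge1-\gamma^2$ by Fact 4. This proves (2).

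A cell discarded because of $\hat p(I,I)$ has $1-p(I,I)>\gamma$, so by (2) such cells have total $\mu$-value at most $2r\gamma$. The other discarded cells contribute at most $2\gamma^7(r\gamma^{-6}+1)\le4r\gamma$. ∎

### 4.3 Structural ingredients

A set that avoids the discarded cells has a *profile* $a$, recording which named coordinates it contains and its number $a_I$ of elements in each kept cell $I$. Profiles have dimension $D=Q^{O(1)}$. Let $\mathcal P$ be the set of profiles with $\sum_Ia_I\le r+1$.

A set is *clean* if each of its elements is named or lies in the core of a kept cell. By Lemma 5,
$$
\Pr[\mathbf x\text{ has a profile but is not clean}]\le12r\gamma. \tag{3}
$$

A *realization* of $a\in\mathcal P$ consists of its named coordinates and, for each $I$, an ordered list of $a_I$ independent uniform elements of $I^*$. It *succeeds* if its elements are distinct and form a member of $A$. Let $\bar f(a)$ be the success probability, and put
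$$
S(a)=\prod_I\frac{n_I^{a_I}}{a_I!}.
$$
Among the clean sets with profile $a$, exactly $S(a)\bar f(a)$ are in $A$, and at most $S(a)(1-\bar f(a))$ are not. Drawing from $\pi_I$ instead of uniformly from $I^*$ changes the success probability by $O(r\gamma)$. So the tester can estimate $\bar f(a)$ to within $\beta/2$.

The next lemma holds whether or not $A$ is a halfspace.

**Lemma 8 (The profile nearly determines $f$).**
$$
\sum_{a\in\mathcal P}S(a)\,\bar f(a)\big(1-\bar f(a)\big)\le2r^2\gamma\,|A|.
$$

*Proof.* Pass between two independent realizations of $a$ by changing one position at a time. This bounds $\bar f(a)(1-\bar f(a))$ by a sum over positions, where each term is the probability that a realization succeeds but fails after that position is redrawn. Multiplying by $S(a)$ and summing over $a$ gives at most
$$
\sum_{x\in A}\ \sum_{I\text{ kept}}\ \sum_{i\in x\cap I}\ \Pr_{j\in I^*}\big[j\in x\ \text{ or }\ x^{ij}\notin A\big]
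\ \le\ |A|\sum_{I\text{ kept}}\mu(I)\,(r\gamma+3\gamma+12\gamma).
$$
Here we used $n_I\ge1/\gamma$, $\ p(I,I)\ge1-3\gamma$, and Lemma 5. Finally, $\sum_I\mu(I)\le r$. ∎

**Lemma 9 (A consistent halfspace on profiles).** *For a yes-instance there is an $\omega\in\mathbb R^D$ such that, for all $a\in\mathcal P$,*
$$
\omega\cdot a\le\theta\ \Longrightarrow\ \bar f(a)>2\beta,
\qquad\qquad
\omega\cdot a>\theta\ \Longrightarrow\ \bar f(a)<1-2\beta .
$$

*Proof.* Named coordinates keep their weights. Write the weight of a uniform element of $I^*$ as $q_I(\mathbf u)$, where $q_I$ is nondecreasing and $\mathbf u$ is uniform in $(0,1)$. With $m=r+1$, define
$$
\omega_I=\frac1m\sum_{l=1}^m q_I\Big(\frac l{m+1}\Big).
$$
A realization uses at most $m$ independent copies of $\mathbf u$. Round each up to a multiple $l/(m+1)$. With probability at least $(1-\frac1{m+1})^m\ge1/e$, none is rounded to 1. Conditioned on this, the indices $l$ are independent and uniform in $[m]$, and rounding has not decreased the total weight.

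Shifting all indices by the same amount modulo $m$ preserves their distribution. The average of the rounded total weight over the $m$ shifts is exactly $\omega\cdot a$, so at least one shift gives at most $\omega\cdot a$. Hence the realization has total weight at most $\omega\cdot a$ with probability at least $1/(em)$. Rounding down shows in the same way that its weight is at least $\omega\cdot a$ with probability at least $1/(em)$.

A repeated element occurs with probability at most $m^2\gamma$, and $1/(em)-m^2\gamma>2\beta$. Both implications follow. ∎

### 4.4 Proof of Theorem 1

The tester runs Find-Cells and then the following algorithm. Every estimate of $\bar f$ is made to within $\beta/2$.

> **Algorithm 2: Fit-Halfspace**
>
> 1. Draw $(D+1)^2Q^3$ samples. A sample is *good* if it has a profile at which the estimate of $\bar f$ is at least $1-\beta$. Reject if more than an $\varepsilon/10$ fraction are not good.
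> 2. Consider the subsets of $\mathcal P$ cut out by halfspaces that contain $0$ and the profiles of all good samples, and contain no profile with $|a|>r$. Let $V$ contain one defining vector $(\omega',\theta')$ for each such subset.
> 3. While $V\ne\emptyset$:
>    - Take a centerpoint $(\omega^*,\theta^*)$ of $V$, and let $G=\{a\in\mathcal P:\omega^*\cdot a\le\theta^*\}$.
>    - For each guess, draw $Q^2$ profiles from $G$ with probabilities proportional to $\prod_I\hat n_I^{a_I}/a_I!$, and estimate $\bar f$ at each.
>    - If all estimates exceed $\beta$, accept. Otherwise choose a profile $a$ whose estimate is at most $\beta$, and delete from $V$ every vector with $\omega'\cdot a\le\theta'$.
> 4. Reject.

**Complexity analysis.** Since $|\mathcal P|\le(r+2)^D$, there are $\exp(O((D+1)^2\log r))$ halfspaces on $\mathcal P$. Each unsuccessful round deletes the part of $V$ in a closed halfspace containing the centerpoint, which is at least a $1/(D+2)$ fraction. So there are $Q^{O(1)}$ rounds, and $Q^{O(1)}$ calls make all estimates accurate with probability $1-o(1)$. As $r\le2n$ and $\log r=O(\log\log N)$, this is the bound in Theorem 1.

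**Claim 10 (Completeness).** *A yes-instance is accepted with probability $1-o(1)$.*

*Proof.* A sample is good unless it is not clean or its profile has $\bar f<1-\beta/2$. By Lemma 7, (3) and Lemma 8, this happens with probability at most $18r\gamma+4r^2\gamma/\beta=o(\varepsilon)$. By Markov's inequality, Step 1 passes with probability $1-o(1)$.

The halfspace of Lemma 9 contains $0$ and every good profile. It contains no profile with $\bar f\le2\beta$, and in particular none with $|a|>r$. Its representative is therefore in $V$ and is never deleted, so the loop ends in acceptance. ∎

**Claim 11 (Soundness).** *Except with probability $o(1)$, acceptance implies that $A$ has relative distance less than $\varepsilon$ from a halfspace.*

*Proof.* Consider the accepting round. Let $h$ be the halfspace with threshold $\theta^*$ that uses the weights $\omega^*$ on the named coordinates and the cores, and forbids all other coordinates.

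The centerpoint lies in the convex hull of $V$, so $G$ satisfies the conditions of Step 2. In particular, $G$ contains $0$ but not the profile consisting of $r+1$ elements of $I$, so $\omega^*_I>0$. It follows that every member of $h$ has its profile in $G$. Otherwise we could remove unnamed elements until $r+1$ remained, obtaining a profile in $G$ with $|a|>r$.

Apply Hoeffding's inequality to the samples of Step 1, with a union bound over all halfspaces on $\mathcal P$. This shows that $\mathbf x$ has a profile in $G$ with probability at least $1-\varepsilon/5$. By (3), $|A\setminus h|\le\varepsilon|A|/4$.

For the other direction, let $E=\sum_{a\in G}S(a)(1-\bar f(a))$. Then
$$
|h\setminus A|\le E\qquad\text{and}\qquad\sum_{a\in G}S(a)\le|A|+E.
$$
The accurate guess of Lemma 7 gives each $a\in G$ a weight within a constant factor of $S(a)$. Suppose that in some round the profiles with $\bar f\le\beta/2$ carry more than an $\varepsilon/10$ fraction of $\sum_{a\in G}S(a)$. That round accepts with probability at most $e^{-\Omega(Q)}$, so we may assume that the accepting round is not of this kind. Applying Lemma 8 to the remaining profiles gives
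$$
E\le\frac\varepsilon{10}\big(|A|+E\big)+\frac2\beta\cdot2r^2\gamma\,|A|.
$$
Hence $E\le\varepsilon|A|/4$, and $|A\triangle h|\le\varepsilon|A|/2$. ∎

This proves Theorem 1.

## 5 A lower bound from hidden sizes: Proof of Theorem 2

We use the absolute constants $c_0=17$, $\ c_1=64c_0+20$ and $c_2=40c_1+16c_0+44$. Fix an integer $\ell\ge c_2+2$, and let $t$ be an even integer tending to infinity. Put
$$
k=t^\ell,\qquad s=t^{c_1}k,\qquad r=10k,\qquad Y=t^{c_2},\qquad X=Y^{k/2},\qquad L=6tY .
$$

### 5.1 The halfspace

Some coordinates will have *types*, and all others are forbidden. The types are:

- a *bulk* type $o$;
- *selectors* $b_0,\dots,b_\ell$;
- *keys* $g_i^+,g_i^-$ of index $i$, for $1\le i\le\ell+1$;
- *fillers* $\phi_j$ and *stoppers* $\psi_j$, for $1\le|j|\le s$.

In this section the *profile* of a set counts its elements of each type, and we write it as a formal sum. For $1\le i\le\ell$, define
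$$
\begin{aligned}
P_0&=b_0+(t+1)g_1^-, & P_0'&=b_0+(t+1)g_1^+,\\
P_i&=b_i+t\,g_i^++g_{i+1}^-,\qquad & P_i'&=b_i+t\,g_i^-+g_{i+1}^+,
\end{aligned}
$$
and let $C_j=t\phi_j+\psi_j$. Let $\sigma_i$ be the sum of the key indices in $P_i$. Thus $\sigma_0=t+1$, and $\sigma_i=(t+1)i+1$ for $i\ge1$.

**Weights.** Define three linear functions of the profile, with unlisted values equal to zero:
$$
\begin{aligned}
&\lambda(g_i^\pm)=2t(t^2+i), &&\lambda(b_i)=1+2t(\sigma_\ell-\sigma_i),\\
&\chi(g_i^+)=(-1)^i, &&\chi(b_i)=(-1)^i\quad(i\ge1),\\
&\xi(\phi_j)=1+2tj, &&\xi(\psi_j)=-t(1+2tj).
\end{aligned}
$$
All $P_i$ and $P_i'$ have the same value $\lambda^*$ of $\lambda$, and they have $\chi\equiv0\pmod{t+1}$. Also $\xi(C_j)=0$.

Let $U=t^5$, $\ F=t^4s$ and $B=U(t+1)F$. Since $F$ is a power of $t$, it is coprime to $t+1$. Give each type $\tau$ the integer weight $\rho(\tau)\in[B,2B)$ satisfying
$$
\rho(\tau)\equiv\lambda(\tau)+U\big(F\chi(\tau)+(t+1)\xi(\tau)\big)\pmod B. \tag{4}
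$$
In particular $\rho(o)=B$. The *level* of a profile is
$$
\mathrm{lev}(a)=\rho(a)-rB-\lambda^* .
$$
A profile of level at most 1 has $|a|\le r$.

Suppose $a$ has no bulk and satisfies $|a|\le k$, $\ \chi(a)\equiv0\pmod{t+1}$, $\ \xi(a)=0$, and $\lambda(a)=\lambda^*+\eta$ with $\eta\in\{-1,0,1\}$. By (4), adding a unique number of bulk elements brings $a$ to level $\eta$. This number lies in $[r-2|a|,\,r]$. We write $\overline a$ for the resulting profile.

**Tie-breaking.** Let $v_1(a)$ be the total number of selectors and keys, minus $t+2$. Define three more linear functions, again with unlisted values zero:

- $v_2(g_i^\pm)=i^2$, and $v_2(b_i)$ is chosen so that $v_2(P_i)=0$.
- $v_3(g_i^+)=(2t)^i$, $\ v_3(\phi_j)=v_3(\psi_j)=1$, $\ v_3(b_0)=-(t+1)$, and $v_3(b_i)=-t(2t)^i$ for $i\ge1$.
- $v_4(\phi_j)=j^2$ and $v_4(\psi_j)=-tj^2$.

Let $H$ consist of the sets of typed coordinates for which $(\mathrm{lev},v_1,v_2,v_3,v_4)$ is lexicographically at most zero. Combining these five affine functions with rapidly decreasing positive coefficients shows that $H$ is a halfspace.

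**Lemma 12.** *The profiles of level 0 in $H$ are exactly $\overline{P_0},\dots,\overline{P_\ell}$ and $\overline{P_0+C_j}$ for $1\le|j|\le s$.*

We call these the *outer* profiles.

*Proof.* The listed profiles are in $H$ by inspection. Conversely, let $a$ be a level-0 profile in $H$. Since $v_1(a)\le0$, we have $0\le\lambda(a)<U$. So (4) gives
$$
\lambda(a)=\lambda^*,\qquad\chi(a)\equiv0\ \ (\mathrm{mod}\ t+1),\qquad\xi(a)\equiv0\ \ (\mathrm{mod}\ F).
$$
Reducing the first equation modulo $2t$ shows that there is exactly one selector, say $b_i$. The key indices sum to less than $t^2$, so the same equation shows that there are $t+1$ keys, with index sum $\sigma_i$. Hence $v_1(a)=0$ and $v_2(a)\le0$. By strict convexity, the key indices are those of $P_i$, and $v_2(a)=0$.

For $i\ge1$, let $\alpha\le t$ and $\alpha'\le1$ count the keys $g_i^+$ and $g_{i+1}^+$. Then $1+\alpha-\alpha'\equiv0\pmod{t+1}$, so $(\alpha,\alpha')$ is $(t,0)$ or $(0,1)$. For $i=0$, the number of keys $g_1^+$ is $0$ or $t+1$. In every case the selector and keys form $P_i$ or $P_i'$.

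We have $v_3(P_i')>0$, so they form $P_i$. If $i\ge1$, then $v_3(P_i)=0$, which allows no fillers or stoppers. If $i=0$, at most $t+1$ are allowed. Then $|\xi(a)|<F$, so $\xi(a)=0$, and the number of fillers is a multiple of $t$. There are two cases.

- With no fillers, $\xi(a)=0$ makes the number of stoppers a multiple of $2t$, hence zero.
- With $t$ fillers, it forces exactly one stopper $\psi_j$, and the filler indices sum to $tj$. Now $v_3(a)=0$, and $v_4(a)\le0$ forces all these indices to equal $j$. ∎

### 5.2 The sizes and the hard functions

Let $u\in\{0,1\}^s$, and put $u_{-j}=u_j$. Type $\tau$ has $\lceil y_\tau X^{\rho(\tau)}\rceil$ coordinates, where
$$
y_o=r,\qquad y_{g_i^+}=1,\qquad y_{g_i^-}=t^{-R_i},\qquad y_{\phi_j}=tY^{u_j},\qquad y_{\psi_j}=\frac{t!}{2s\,y_{\phi_j}^{\,t}}.
$$
Here $R_1=c_0$ and $R_{i+1}=t(R_i+c_0)$, so $R_i\le3c_0t^{i-1}$. Write
$$
y(a)=\prod_{\tau\ne o}\frac{y_\tau^{a_\tau}}{a_\tau!},\qquad m_0=t^{-4c_0k}.
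$$
Choose $y_{b_i}$ so that $y(P_i)=m_0$. The bound on $R_i$ gives $y_{b_i}\in[m_0,1]$. For every $u$ we then have
$$
y(P_i)=m_0,\qquad y(P_0+C_j)=\frac{m_0}{2s},\qquad y(P_i')\ge t^{c_0t}m_0. \tag{5}
$$
Each type has at least $X$ coordinates, and there are at most $X^{2B}$ typed coordinates in total. We take any $n\ge X^{2B+1}$.

The *mass* of a family of sets is its cardinality divided by $X^{rB+\lambda^*}r^r/r!$. For $|a|\le r$, the sets with profile $a$ have mass
$$
\big(1\pm O(r^2/X)\big)\,X^{\mathrm{lev}(a)}\,\kappa(r-a_o)\,y(a),
\qquad
\kappa(d):=\frac{r!}{(r-d)!\,r^d}\in\big[(1-d/r)^d,\,1\big]. \tag{6}
$$
For the outer profiles and for $\overline{P_i'}$, we have $r-a_o=O(t)$, so $\kappa=1-o(1)$. The outer profiles therefore have total mass $(\ell+2+o(1))m_0$.

Define
$$
\mathrm{hit}_u(a)=\sum_{j:\ a_{\phi_j}\le L}u_j\,a_{\phi_j}.
$$
Let $A_u$ be obtained from $H$, with the sizes given by $u$, by deleting all sets whose profile has $\mathrm{hit}_u\ge k/4$. No outer profile is deleted. When $u=0$ nothing is deleted, so $A_0$ is a halfspace.

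**Lemma 13.** *For every $u$, the members of $A_u$ of negative level have total mass at most $e^{-k}m_0$.*

*Proof.* Fix the non-bulk part $a$ of a profile. Summing (6) over the bulk counts that give a negative level yields at most $3y(a)/X$.

Let $\zeta=k/(ts)=t^{-c_1-1}$. Every relevant $a$ satisfies $\zeta^{|a|-r}\,Y^{k/4-\mathrm{hit}_u(a)}\ge1$. So the total mass is at most
$$
3X^{-1}Y^{k/4}\zeta^{-r}\sum_a\zeta^{|a|}\,Y^{-\mathrm{hit}_u(a)}\,y(a).
$$
The sum, taken over all bulk-free profiles, factors over the at most $5s$ non-bulk types. A filler type with $u_j=1$ contributes
$$
\sum_{v\le L}\frac{(\zeta t)^v}{v!}+\sum_{v>L}\frac{(\zeta tY)^v}{v!}\le e^{\zeta t}+\zeta\le e^{2\zeta t},
$$
because $(tY)^v/v!\le2^{-v}$ for $v>L$. Every other type has $y_\tau\le t$ and contributes at most $e^{\zeta t}$. The total is thus at most
$$
3e^{10k}\,t^{(10c_1+10-c_2/4)k}=3e^{10k}\,t^{-k}\,m_0\le e^{-k}m_0. \qquad ∎
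$$

### 5.3 Distance from halfspaces

**Lemma 14.** *If $u$ has between $0.009s$ and $s/2$ ones, then $A_u$ has relative distance at least $\varepsilon:=1/(1000(\ell+3))$ from every halfspace.*

Suppose that a halfspace $h=\{x:w(x)\le\theta\}$ is closer than this. By Lemma 13, $A_u\triangle h$ then has mass at most $m_0/1000$.

The weights of $h$ need not be constant on types, so we pass to quantiles. For a type $\tau$ with $n_\tau$ coordinates, let $\omega_\tau$ be its $\lceil n_\tau/(20t)\rceil$-th smallest weight. Extend $\omega$ linearly to profiles. Call an outer profile *covered* if $h$ contains at least half of its sets.

**Claim 15.** *Let $a'$ be covered. Suppose that $|a|\le r$, that $\Delta:=\|a-a'\|_1$ lies in $[1,r/2]$, and that $\omega(a)\le\omega(a')$. Then $h$ contains at least a $t^{-2\Delta}$ fraction of the sets with profile $a$.*

*Proof.* Take a uniform set with profile $a'$. Within each type, remove or add uniformly random elements to reach profile $a$. The result is uniform among the sets with profile $a$.

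Call an element of type $\tau$ *low* if its weight is less than $\omega_\tau$. Less than a $1/(20t)$ fraction of each type is low, and $a'$ has at most $2t+3$ non-bulk elements. So with probability at least $1/4$, the starting set lies in $h$, has no low non-bulk element, and has at most a quarter of its bulk elements low.

Given this, each successive removal takes an element that is not low with probability at least $1/5$. Each successive addition has weight at most $\omega_\tau$ with probability at least $1/(40t)$. If all these events occur, the weight increases by at most $\omega(a)-\omega(a')\le0$, and the result lies in $h$. The overall probability is at least $\frac14(40t)^{-\Delta}\ge t^{-2\Delta}$. ∎

*Proof of Lemma 14.* Every $\overline{P_i}$ is covered, and at most $s/200$ of the profiles $\overline{P_0+C_j}$ are not. For $b\in\{0,1\}$, let $J_b$ be the set of $j\in[s]$ with $u_j=b$ for which both $\overline{P_0+C_j}$ and $\overline{P_0+C_{-j}}$ are covered. Then $|J_0|,|J_1|\ge s/250$.

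**The chain of inequalities.** Put $\tilde\omega=\omega-(\omega_o/B)\rho$. This function ignores the bulk, and $\omega-\tilde\omega$ is an affine function of the level. Let $d_i=\tilde\omega(g_i^+)-\tilde\omega(g_i^-)$.

The profile $\overline{P_i'}$ is within $\ell_1$-distance $8t$ of $\overline{P_i}$, and its sets lie outside $A_u$. Suppose $\omega(\overline{P_i'})\le\omega(\overline{P_i})$. Then Claim 15 and (5) would give $h\setminus A_u$ mass at least $(1-o(1))\,t^{(c_0-16)t}m_0>m_0$, which is impossible. The same argument applies to $\overline{P_0'}$ and any covered $\overline{P_0+C_j}$. Therefore
$$
t\,d_i<d_{i+1}\quad(1\le i\le\ell),\qquad\tilde\omega(C_{\pm j})<(t+1)d_1\quad(j\in J_0\cup J_1).
$$
With $K=t^{\ell-1}=k/t$, these combine to give
$$
K\,\tilde\omega(C_{\pm j})<(t+1)d_\ell\qquad(j\in J_0\cup J_1). \tag{7}
$$

**Two families outside $A_u$.** Define
$$
Z^-=t\,g_\ell^-+g_{\ell+1}^-,\qquad Z^+=2b_\ell+(t-1)g_\ell^++g_\ell^-+g_{\ell+1}^-.
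$$
Since $\lambda(b_\ell)=1$, we have $\lambda(Z^\pm)=\lambda^*\pm1$. Moreover $\chi(Z^\pm)\equiv0\pmod{t+1}$, and
$$
\tilde\omega(Z^-)+\tilde\omega(Z^+)=2\tilde\omega(P_\ell)-(t+1)d_\ell. \tag{8}
$$
For $S\subseteq[s]$, write $\Phi(S)=\sum_{j\in S}(\phi_j+\phi_{-j})$ and $\Psi(S)=\sum_{j\in S}(\psi_j+\psi_{-j})$.

Fix a $(K/4)$-subset $T_b\subseteq J_b$ minimizing $\tilde\omega(\Psi(T_b))$. Call a $(k/4)$-subset $S_b\subseteq J_b$ *cheap* if $\tilde\omega(\Phi(S_b))$ is at most its average over all such subsets. Every orbit under cyclic shifts of $J_b$ contains a cheap subset. So the number of cheap subsets is at least
$$
\frac1s\binom{|J_b|}{k/4}\ge\frac1s\Big(\frac{t^{c_1}}{100}\Big)^{k/4}. \tag{9}
$$
For cheap $S_0$ and $S_1$, set
$$
z^-=\overline{Z^-+\Phi(S_1)+\Psi(T_0)},\qquad z^+=\overline{Z^++\Phi(S_0)+\Psi(T_1)}.
$$
Both have $\xi=k/2-tK/2=0$, so they are well defined and have levels $-1$ and $+1$. Neither occurs in $A_u$: the first has $\mathrm{hit}_u=k/2$, and the second is outside $H$.

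**The halfspace $h$ contains too much of one family.** By cheapness and (7),
$$
\tilde\omega\big(\Phi(S_b)+\Psi(T_b)\big)\le\frac K4\,\mathbf E_{j\in J_b}\big[\tilde\omega(C_j+C_{-j})\big]<\frac{(t+1)d_\ell}2 .
$$
Add these inequalities for $b=0,1$ to (8). The levels of $z^-$ and $z^+$ cancel, so
$$
\omega(z^-)+\omega(z^+)<2\,\omega(\overline{P_\ell}).
$$
This holds for every pair of cheap subsets. Hence either every $z^-$ or every $z^+$ has $\omega$-value at most $\omega(\overline{P_\ell})$.

Each of these profiles has mass at least $t^{-16c_0k}$. To see this from (6), note that $y(Z^\pm)\ge t^{-15c_0k}$ and $\kappa\ge2^{-r}$. Since $t!\ge2s$, the fillers and stoppers contribute a factor of at least $Y^{k/2}=X$ for $z^-$, and at least $Y^{-k/2}=X^{-1}$ for $z^+$. In both cases this cancels the factor $X^{\mathrm{lev}}$.

Each profile is also within $\ell_1$-distance $2k$ of $\overline{P_\ell}$. By Claim 15 and (9), $h\setminus A_u$ has mass at least
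$$
\frac1s\Big(\frac{t^{c_1}}{100}\Big)^{k/4}\,t^{-16c_0k-4k}=\frac{t^k}{s\cdot100^{k/4}}>1>m_0,
$$
a contradiction. ∎

### 5.4 Proof of Theorem 2

The yes-distribution applies a uniformly random permutation of $[n]$ to $A_0$. The no-distribution does the same to $A_{\mathbf u}$, where the bits $\mathbf u_1,\dots,\mathbf u_s$ are independent and equal 1 with probability $1/100$. By Lemma 14, a no-instance is $\varepsilon$-far with probability $1-o(1)$.

Consider a tester making $q\le\exp(k/(1000L))$ calls. Note that $k/L=t^{\ell-c_2-1}/6\to\infty$. We may assume that the tester draws $q$ samples before making any query. We also reveal the type of every sampled coordinate, and call these labelled samples its *view*.

**The view is almost independent of $u$.** By (5), (6) and Lemma 13, the profile of a sample is within total variation distance $O(e^{-k})$ of a distribution that does not depend on $u$. The samples are pairwise disjoint except with probability $(qr)^2/X$. Given their profiles and disjointness, the permutation places their elements on uniformly random distinct coordinates. So for every $u$, the view is within distance $o(1)$ of one fixed distribution.

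**The answers can be predicted from the view.** Predict 0 for any query containing a coordinate not seen in the samples. For any other query the profile is known, and we predict according to $H$. Fix the view and the tester's coins, and run the tester on the predicted answers. This determines a list of at most $q$ queries. The real execution can differ only if a prediction on this list is wrong, which requires one of two events.

- *Some query contains an unseen coordinate, and its first unseen coordinate is typed.* Given the view and $u$, this has probability at most $qX^{2B}/(n-qr)=o(1)$.
- *Some query has a known profile $a$ with $|a|\le r$ and $\mathrm{hit}_u(a)\ge k/4$.* This is impossible for $u=0$. For a fixed $a$ and random $\mathbf u$, the variable $\mathrm{hit}_{\mathbf u}(a)$ is a weighted sum of independent bits, with coefficients in $[0,2L]$ totalling at most $10k$. Its mean is at most $k/10$, so Hoeffding's inequality bounds the probability by $\exp(-k/(500L))$. Since the view is almost independent of $\mathbf u$, the event has probability at most $q\exp(-k/(500L))+o(1)=o(1)$.

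The tester's acceptance probabilities under the two distributions therefore differ by $o(1)$, so it is not an $\varepsilon$-tester.

**Choice of parameters.** For large $t$ we have $\log X^{2B+1}\le t^{2\ell+c_1+11}$. Given $n$, take the largest even $t$ with $t^{2\ell+c_1+11}\le\log n$. The lower bound is then
$$
\exp\Big(\Omega\Big((\log n)^{\frac{\ell-c_2-1}{2\ell+c_1+11}}\Big)\Big).
$$
A choice of $\ell=O(1/\delta)$ makes the exponent greater than $1/2-\delta$, and it gives $\varepsilon=\Omega(\delta)$. Finally, every satisfying assignment has size at most $r=10t^\ell\le\frac12\sqrt{\log n}$, so there are at most $2^{(\log n)^{3/2}}$ of them. This proves Theorem 2. ∎

## References

[CDH+25] X. Chen, A. De, Y. Huang, Y. Li, S. Nadimpalli, R. Servedio, T. Yang. Relative-error monotonicity testing. *SODA* 2025. arXiv:2410.09235.

[CDH+26a] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio, T. Yang. Halfspaces are hard to test with relative error. *SODA* 2026. arXiv:2511.06171.

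[CDH+26b] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio, T. Yang. Sublinear-query relative-error testing of halfspaces. arXiv:2604.01557, 2026.

[CFP24] X. Chen, Y. Fei, S. Patel. Distribution-free testing of decision lists with a sublinear number of queries. *STOC* 2024.

[CPPS25] X. Chen, W. Pires, T. Pitassi, R. Servedio. Testing juntas and junta subclasses with relative error. arXiv:2504.09312, 2025.

[CPPS26] X. Chen, W. Pires, T. Pitassi, R. Servedio. DNF formulas are efficiently testable with relative error. arXiv:2601.16076, 2026.

[DDS15] A. De, I. Diakonikolas, R. Servedio. Learning from satisfying assignments. *SODA* 2015.

[DLM+07] I. Diakonikolas, H. Lee, K. Matulef, K. Onak, R. Rubinfeld, R. Servedio, A. Wan. Testing for concise representations. *FOCS* 2007.

[Fei26] Y. Fei. Testing properties of edge distributions. arXiv:2603.22702, 2026.

[Gom69] R. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra Appl.* 2, 1969.

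[GS09] D. Glasner, R. Servedio. Distribution-free testing lower bound for basic Boolean functions. *Theory of Computing* 5, 2009.

[Hås94] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7, 1994.

[MORS10] K. Matulef, R. O'Donnell, R. Rubinfeld, R. Servedio. Testing halfspaces. *SIAM J. Comput.* 39, 2010.

[MT94] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1, MIT Press, 1994.

[Rad46] R. Rado. A theorem on general measure. *J. London Math. Soc.* 21, 1946.
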